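# What Is a MALT Target Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial attacks on multi-class classifiers try only a few target classes. MALT ranks them by margin divided by gradient norm, and empirically beats the naive ranking by confidence. We ask how much one MALT target is worth, and answer exactly for infinitely wide trained networks of any depth under $\ell_2$ attacks. With $a$ targets in dimension $d$, naive targeting overlooks an adversarial example with probability $\Theta(d^{-(a+1)/2})$. For MALT the probability is $\Theta(d^{-3(a+1)/4})$ with ReLU and $\Theta(d^{-(a+1)})$ with smooth activations. For ReLU, the ratio of the two probabilities is asymptotically $(2\alpha/\sqrt3)^{a+1}$, where $\alpha$ is the relative change of the gradient across the attack budget, and no rule based on the logits and the Jacobian improves even the leading constant. One extra forward pass per candidate does improve the exponent. We also prove the separation between MALT and naive targeting for deep ReLU networks of finite width with a random output layer.

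## 1 Introduction

Small changes to an input can alter the prediction of a neural network (Szegedy et al., 2014), and robustness is usually measured by searching for such changes. A search towards every class is too expensive, so AutoAttack (Croce and Hein, 2020b) targets only the nine wrong classes with the highest confidence.

Melamed, Yehudai and Shamir (2024) proposed MALT, which first divides each margin by the norm of its gradient. This ranking is exact for linear predictors. They justify it for networks by *mesoscopic almost linearity*: between an input and its adversarial examples, the gradient changes by a small relative amount $\alpha$. In their experiments MALT breaks additional images, up to $0.07\%$ of the test set. Its advantage therefore concerns a rare event, in which an adversarial example exists but none of the chosen targets leads to one.

Almost linearity does not by itself explain this advantage. In the random and lazily trained networks where it can be proved, the gradient norms of different classes agree up to a relative error of order $d^{-1/2}$. Meanwhile $\alpha$ has order $d^{-1/2}$ for smooth activations and $d^{-1/4}$ for ReLU. The correction that MALT makes is no larger than the non-linearity that it ignores.

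In this paper we compute the probability of the rare event, and find that MALT does win. Most of the effect of the non-linearity is the same for all classes, and cannot change their order. The part that differs between classes has size only $\alpha/\sqrt d$. As a result, each additional MALT target is worth *one and a half* naive targets in a ReLU network, and *two* in a smooth one.

We also address a question that Melamed et al. leave open, namely whether a better targeting method exists. For wide ReLU networks, MALT is asymptotically optimal among all rules that see the logits and the Jacobian at the input. A single evaluation away from the input raises the worth of a target to at least two naive targets, or at least three for smooth networks.

## 2 Related Works

**Linearity and adversarial attacks.** Goodfellow et al. (2015) attributed adversarial examples to local linearity. One gradient step provably finds them in random networks (Bubeck et al., 2021; Bartlett et al., 2021; Montanari and Wu, 2022) and in lazily trained ones (Wang et al., 2022). Melamed et al. (2024) bound the change of the gradient in smooth two-layer networks trained on a subspace. These results concern one scalar output. To compare classes we need the value of the *best* perturbation, with a class-dependent error of $o(d^{-1/2})$.

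**Targeting methods.** The MALT score goes back to DeepFool (Moosavi-Dezfooli et al., 2016) and is also used in FAB (Croce and Hein, 2020a). Gowal et al. (2019) prove that attacking all classes is optimal for locally linear models. They and Gao et al. (2022) test short lists chosen by confidence. Ngnawé et al. (2024) study whether logit margins order different inputs by robustness. We know of no earlier rate for the failure of a short target list, and no earlier proof that MALT beats naive targeting in a random or trained non-linear network.

**Theory of wide networks.** We use the standard description of wide networks by kernels (Cho and Saul, 2009; Daniely et al., 2016; Jacot et al., 2018; Lee et al., 2019). In this limit, De Palma et al. (2021) bound the distance to the boundary of a random binary classifier, to within logarithmic factors. The endpoint behavior of the kernel, which sets our exponents, also sets its spectrum (Bietti and Bach, 2021). Our inner maximization is the ground state problem of a spherical spin glass in a strong field (see Chen and Sen, 2017), although we never need its value. At finite width we count switching neurons as in Allen-Zhu et al. (2019). The exponent $3/4$ has the same origin as in Bahadur's (1966) expansion of sample quantiles.

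## 3 The Worth of a Target

Suppose $N:\mathbb R^d\to\mathbb R^k$ gives $x_0$ the label $\ell$, and fix an $\ell_2$ budget $\rho>0$. For $j\ne\ell$, write
$$M_j=(N_\ell-N_j)(x_0),\qquad g_j=\nabla(N_j-N_\ell)(x_0),\qquad \omega_j=\frac{g_j}{\|g_j\|},\qquad s_j=\frac{M_j}{\|g_j\|},$$
$$F_j=\max_{\|x-x_0\|\le\rho}(N_j-N_\ell)(x).$$
Class $j$ is *reachable* if $F_j\ge0$. A targeting rule lists $a$ classes, where $1\le a\le k-2$. It *fails* if some class is reachable but no listed class is. This isolates the error due to targeting, by treating each targeted attack as an exact test of reachability.

### 3.1 Motivation – Why almost linearity is not enough

The quality of a ranking depends on how sharply it separates the reachable classes from the others.

**Lemma 3.1.** *Suppose a rule lists the $a$ classes with the smallest values $y_j$. Suppose every class whose value is below an interval $I$ is reachable, and no class whose value is above $I$ is. If the rule fails, then no value is below $I$, and at least $a+1$ values lie in $I$.*

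*Proof.* The smallest value belongs to an unreachable class, so no value is below $I$. Some unlisted class is reachable, so its value and the $a$ listed values are not above $I$. ∎

For values with bounded densities, an interval of width $\eta$ thus gives a failure probability of $O(\eta^{a+1})$. If the gradient norms agree up to $d^{-1/2}$, this is the width one hopes for with the margins $M_j$. If gradients change by a relative amount $\alpha$, integrating along segments gives only $I=[(1-\alpha)\rho,(1+\alpha)\rho]$ for the scores $s_j$, which is no narrower.

The following heuristic suggests the true width. In a ReLU layer with $d$ neurons, a step along the gradient switches about $\sqrt d$ of them. Each contributes an error of order $1/d$ with a random sign, for a total of $d^{-3/4}$. The difficulty is that the adversary can also change direction, which may gain as much as $\alpha^2\approx d^{-1/2}$. Our main step is to prove that this gain is nearly the same for every class.

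### 3.2 Targeting methods

*Naive targeting* lists the $a$ smallest margins $M_j$, and *MALT* lists the $a$ smallest scores $s_j$. We also analyze *probing*, which ranks classes by the outcome of one gradient step, in the style of Goodfellow et al. (2015).

> **Algorithm 1: Probing**
>
> **Input:** classifier $N$, point $x_0$ with label $\ell$, budget $\rho$, integers $a\le c$.
> 1. Take as candidates the $c$ classes with the smallest margins.
> 2. For each candidate, compute $g_j$ and then $R_j=(N_j-N_\ell)(x_0+\rho\omega_j)$.
> 3. Attack the $a$ candidates with the largest $R_j$.

MALT can be restricted to $c$ candidates in the same way. Unless stated otherwise, all $k-1$ wrong classes are candidates. We denote the failure probabilities by $p_{\rm naive}$, $p_{\rm MALT}$ and $p_{\rm probe}$.

### 3.3 Complexity analysis

Say that a rule has *worth* $r$ if it fails with probability $d^{-r(a+1)/2}$, up to logarithmic factors. Section 4.1 gives the following values.

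| Rule | Passes per candidate | Worth, ReLU | Worth, smooth |
|---|---|---|---|
| Naive | none | $1$ | $1$ |
| MALT | one backward | $3/2$ | $2$ |
| Best rule using logits and Jacobian | one backward | $3/2$ | $2$ |
| Probing | one backward, one forward | $\ge2$ | $\ge3$ |

Nine naive targets fail with probability of order $d^{-5}$ and cost $1800$ passes, at $200$ passes per attack. For ReLU networks with $c=9$, MALT reaches this exponent with six targets and $1209$ passes. Probing reaches it with four targets and $818$ passes. These counts match exponents and ignore the factors in front of them.

## 4 Targeting in Neural Networks

The notation $\tilde O$ and $\tilde\Theta$ hides powers of the logarithm of the growing parameter. Constants may depend on every quantity that is held fixed. The proofs are in Appendices A and B.

### 4.1 Wide networks trained on a low-dimensional subspace

**Data.** The test point $x_0$ and the training points $x_1,\dots,x_n$ have norm $\sqrt d$ and span a subspace $P$. We fix $k,a,n,\rho$, the training labels and all products $\langle x_\mu,x_\nu\rangle/d$, and let $d\to\infty$. No training point is parallel to $x_0$. The case $n=0$ is a random network.

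**Model.** The network normalizes its input to have norm $\sqrt d$. On that sphere,
$$N_j(x)=X_j(x)+\sum_{\mu=1}^n\gamma_{j\mu}\,\theta\big(\langle x,x_\mu\rangle/d\big).$$
The initial outputs $X_j$ are independent centered Gaussian fields with covariance $\xi(\langle x,x'\rangle/d)$. Here $\xi(t)=\sum_p\xi_pt^p$ has non-negative coefficients, infinitely many of them positive. We scale the outputs so that $\xi'(1)=1$, and assume that for some $B>0$ and $H\in(0,1]$,
$$1-\xi'(1-t)=(B+o(1))\,t^H\qquad\text{as }t\downarrow0.$$

For $L$ hidden ReLU layers without biases, $\xi$ is the $L$-fold composition of a function that fixes $1$ and has derivative $1-\arccos(t)/\pi$. Hence $H=1/2$ and $B=\sqrt2L/\pi$. For a non-polynomial activation with a bounded second derivative, $0<\xi''(1)<\infty$ at every depth, so $H=1$.

**Loss and training.** The tangent kernel $\theta$ is $C^2$ on $(-1,1)$. The array $\gamma$ is any fixed measurable function, of at most linear growth, of the initial outputs on the training points. This covers any fixed number of gradient steps on the cross-entropy or square loss in the neural tangent limit.

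**Mesoscopic almost linearity.** Define
$$\alpha^2=2\Big(1-\xi'\big(\sqrt{1-\rho^2/d}\big)\Big)=(2B+o(1))\Big(\frac{\rho^2}{2d}\Big)^H.$$
Take a fixed point of the sphere at the edge of the budget, and a direction orthogonal to both that point and $x_0$. Then $\alpha$ is the relative root-mean-square change of the directional derivative of $X_j$ between the two points. It is the model's counterpart of the statistic $\alpha$ that Melamed et al. measure along random steps. For ReLU, $\alpha^2\sim2L\rho/(\pi\sqrt d)$.

**Theorem 4.1.** *There are constants $C_a,C_a'>0$ such that*
$$p_{\rm naive}\sim C_a\,d^{-(a+1)/2},\qquad p_{\rm MALT}\sim C_a'\,d^{-(1+H)(a+1)/2}.$$
*If $H<1$, then*
$$\frac{p_{\rm MALT}}{p_{\rm naive}}\sim\left(\sqrt{\frac{1+2H}{1+H}}\;\alpha\right)^{a+1}.$$
*In particular, for ReLU the ratio is asymptotic to $(2\alpha/\sqrt3)^{a+1}$, whatever the depth, the data and the training.*

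A *first-order rule* is any choice of $a$ classes, possibly randomized, based on $N(x_0)$, the Jacobian of $N$ at $x_0$, and the initial outputs on the training points. It may know the model and the data.

**Theorem 4.2.** *Every first-order rule fails with probability $\Omega(d^{-(1+H)(a+1)/2})$. If $H<1$, it fails with probability at least $(1-o(1))\,p_{\rm MALT}$.*

**Theorem 4.3.** *Probing satisfies $p_{\rm probe}=\tilde O(d^{-(1+2H)(a+1)/2})$.*

These theorems also determine how many candidates are needed.

**Corollary 4.4.** *Let $a\le c\le k-2$. With $c$ candidates, MALT fails with probability $\tilde\Theta(d^{-(c+1)/2}+d^{-(1+H)(a+1)/2})$, and probing fails with probability $\tilde O(d^{-(c+1)/2}+d^{-(1+2H)(a+1)/2})$.*

For $a=9$, MALT attains its full exponent with $c=14$ for ReLU, and with $c=19$ for smooth activations.

### 4.2 Deep networks of finite width

The separation does not require infinite width or random hidden layers.

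**Model.** Let $\sigma$ be the ReLU, and consider $L$ hidden layers of width $m$:
$$z^1=W_1x+b^1,\qquad z^{l+1}=W_{l+1}\sigma(z^l)+b^{l+1},\qquad N_j(x)=\frac{\langle u_j,\sigma(z^L)\rangle}{\sqrt m}+b_j.$$
The output parameters $u_j\sim\mathcal N(0,I_m)$ and $b_j\sim\mathcal N(0,1)$ are independent. The hidden parameters are arbitrary, subject to three conditions with a fixed constant $K$:

1. $\|W_l\|_{\rm op}\le K$ for every $l$.
2. $\|\sigma(z^L(x_0))\|^2\le Km$, and the Jacobian $J$ of $\sigma(z^L)$ at $x_0$ satisfies $\|J\|_F^2\ge m/K$.
3. No coordinate of any $z^l(x_0)$ is zero. For every $t\ge m^{-1/2}$, at most $Kmt$ of its coordinates lie in $[-t,t]$.

These are the usual orders of magnitude at Kaiming initialization when $d\asymp m$ and $\|x_0\|=\sqrt d$.

**Theorem 4.5.** *Fix $k,a,L,K,\rho$. As $m\to\infty$, uniformly over all such networks,*
$$\Omega(m^{-(a+1)/2})\le p_{\rm naive}\le\tilde O(m^{-(a+1)/2}),\qquad p_{\rm MALT}=\tilde O(m^{-3(a+1)/4}).$$

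**Remark 4.6 (Scope of the assumptions).** Our results concern $\ell_2$ attacks and a fixed number of classes, whereas the benchmarks of Melamed et al. use $\ell_\infty$. Section 4.1 trains all layers, but only in the kernel regime. Section 4.2 allows learned features, but its output layer is independent of them. Neither model describes adversarial training, where gradient norms may vary much more between classes. The values of $a$ and $c$ above are therefore not tested recommendations.

## 5 Conclusions

We showed that MALT improves on naive targeting by a power of the dimension for every target, although the non-linearity it ignores is at least as large as the correction it makes. For wide ReLU networks, the improvement per target is the almost linearity parameter times $2/\sqrt3$. Nothing more can be extracted from the Jacobian, but one forward pass per candidate gives a further power of the dimension.

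Several questions remain. We have no matching lower bound for probing, and we do not know how the worth of a target grows with further gradient steps. It would also be useful to treat $\ell_\infty$ budgets and a growing number of classes. Finally, the ratio in Theorem 4.1 involves only measurable quantities, so it could be tested on robust models.

## A Proofs from Section 4.1

We write *w.o.p.* for events whose complement has probability smaller than every power of $1/d$. The standard inequalities we use are stated in Appendix C. We fix an index $\ell$ and define $M_j,g_j,F_j$ relative to it. It is the label exactly when all $M_j$ are positive, and we sum over $\ell$ at the end.

### A.1 Decomposing the network

Put $\varepsilon=d^{-1/2}$, $V=x_0^\perp$ and $t_\mu=\varepsilon^2\langle x_0,x_\mu\rangle$. For $v\in V$ with $\|v\|\le\rho$, let
$$x(v)=\sqrt{1-\varepsilon^2\|v\|^2}\,x_0+v,\qquad h_j(v)=(N_j-N_\ell)(x(v)).$$
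The points $x(v)$ are exactly the normalizations of the points within the budget, so $F_j=\max_v h_j(v)$.

Let $G_j\sim\mathcal N(0,\varepsilon^2I_V)$ be the gradient of $X_j$ at $x_0$. Differentiating the covariance gives $\mathbb E[X_j(x)G_j]=\varepsilon^2\xi'(\varepsilon^2\langle x,x_0\rangle)\Pi_Vx$, where $\Pi$ denotes orthogonal projection. Set $\lambda(r)=\xi'(\sqrt{1-\varepsilon^2r^2})$, and write $\lambda$ for $\lambda(\rho)$. Define $U_j$ by
$$X_j(x(v))=X_j(x_0)+\lambda(\|v\|)\langle G_j,v\rangle+U_j(v).$$
The fields $U_j$ are i.i.d., centered, Gaussian and independent of $G=(G_j)_j$. Their law is invariant under orthogonal maps of $V$, and $U_j(0)=0$.

Let $T$ list all values $X_j(x_\mu)$ with $\mu\ge1$, and the coordinates of all $G_j/\varepsilon$ in $P\cap V$. The joint law of $T$ and $X(x_0)$ does not depend on $d$. The vectors $\Pi_{P^\perp}G_j$ are independent of $(T,X(x_0),U)$. The variables
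$$\zeta_j=X_j(x_0)-\mathbb E[X_j(x_0)\mid T]$$
are i.i.d. $\mathcal N(0,\tau^2)$ and independent of $(T,G)$. Each $M_j$ is $\zeta_\ell-\zeta_j$ plus a function of $T$, and each $g_j$ is a function of $(T,G)$.

**Lemma A.1.**

1. *$\tau>0$.*
2. *The map $v\mapsto(1-\lambda(\|v\|))v$ is $O(\varepsilon^{2H})$-Lipschitz, and $\|U_j(v)-U_j(v')\|_{L^2}\le C\varepsilon^{1+H}\|v-v'\|$.*
3. *For some deterministic $1\le A=\tilde O(1)$, w.o.p. $|U_j(v)-U_j(v')|\le A\varepsilon^H\|v-v'\|+\varepsilon^{10}$ for all $v,v'$.*

*Proof.* (1) If $\tau=0$, some functional $\mathcal Lf=f(x_0)-\sum_{\mu\ge1}c_\mu f(x_\mu)-\partial_wf(x_0)$ with $w\in V$ annihilates $X_j$. We can write $X_j(x)=\sum_p\sqrt{\xi_p}\langle Z_p,(\varepsilon x)^{\otimes p}\rangle$ with independent standard Gaussian tensors $Z_p$. So $\mathcal L$ annihilates all homogeneous polynomials of degree $p$ whenever $\xi_p>0$. Take such a $p\ge2n$, and let
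$$f(x)=\langle x,x_0\rangle^{p-2n}\prod_{\mu=1}^n\big(\langle x,x_0\rangle^2-t_\mu^2d\|x\|^2\big).$$
Then $f(x_\mu)=0$ for $\mu\ge1$ and $\partial_wf(x_0)=0$. But $f(x_0)\neq0$ because $|t_\mu|<1$, a contradiction.

(2) Let $\psi(t)=\xi(1-t)-\xi(1)+t$. Its derivative is concave on $[0,1]$, with $\psi'(t)\sim Bt^H$ at $0$. For $t=1-\sqrt{1-\varepsilon^2r^2}$ we have $1-\lambda(r)=\psi'(t)=O(\varepsilon^{2H})$. Since $t\psi''(t)\le\psi'(t)$ and $r\,dt/dr\le3t$, also $r|\lambda'(r)|=O(\varepsilon^{2H})$. This proves the Lipschitz bound.

Since $|\xi'|\le1$, the increment $X_j(x(v))-X_j(x(v'))$ has variance at most $\varepsilon^2\|x(v)-x(v')\|^2\le\varepsilon^2(1+O(\varepsilon^2))\|v-v'\|^2$. Its part along $G_j$ has variance at least $\varepsilon^2(1-O(\varepsilon^{2H}))\|v-v'\|^2$. Subtracting gives the bound for $U_j$.

(3) Take an $\varepsilon^{11}$-net of the ball with $e^{O(d\log d)}$ points. By (2) and a union bound, w.o.p. all pairs in the net satisfy $|U_j(v)-U_j(v')|\le C\varepsilon^{1+H}\sqrt{d\log d}\,\|v-v'\|$. By Sudakov–Fernique comparison with a linear field, the oscillation of $U_j$ within $\varepsilon^{11}$ of a net point has mean $O(\varepsilon^{11+H})$. By Gaussian concentration and another union bound, w.o.p. all these oscillations are $\tilde O(\varepsilon^{11+H})$. ∎

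Now expand $\theta$ around each $t_\mu$. The training term contributes to $h_j(v)-h_j(0)$ a linear part $\langle w_j,v\rangle$ and a remainder with gradient $O(\varepsilon^2\|\gamma\|)$. Here $w_j\in P\cap V$ and $\|w_j\|=O(\varepsilon\|\gamma\|)$. Let $Q_j(v)$ be that remainder plus $(1-\lambda(\|v\|))\langle w_j,v\rangle$. Then $g_j=G_j-G_\ell+w_j$, and
$$h_j(v)=-M_j+\lambda(\|v\|)\langle g_j,v\rangle+e_j(v),\qquad e_j=U_j-U_\ell+Q_j.\tag{1}$$
The function $Q_j$ is determined by $T$, vanishes at $0$, and is $O(\varepsilon^{1+H}\|\gamma\|)$-Lipschitz. Gaussian and chi-squared tail bounds give, w.o.p. and for $i\ne j$,
$$\|T\|=\tilde O(1),\quad \|g_j\|=\sqrt2+\tilde O(\varepsilon),\quad\langle\omega_i,\omega_j\rangle=\tfrac12+\tilde O(\varepsilon),\quad\|\Pi_P\omega_j\|=\tilde O(\varepsilon).\tag{2}$$

### A.2 Changing direction helps all classes equally

**Lemma A.2.** *There is a deterministic $\bar\Gamma=\tilde O(\varepsilon^{2H})$ such that w.o.p., for all $j\ne\ell$,*
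$$F_j=h_j(\rho\omega_j)+\bar\Gamma+\tilde O(\varepsilon^{1+2H}).$$

*Proof.* We work on the events of (2) and Lemma A.1(3). The increments of $h_j(v)-\langle g_j,v\rangle$ are at most $\tilde O(\varepsilon^H)\|v-v'\|+2\varepsilon^{10}$. Moving $v$ along $\omega_j$ until $\|v\|=\rho$ therefore lowers $h_j$ by at most $2\varepsilon^{10}$, so it suffices to maximize over that sphere. For a unit vector $u$,
$$h_j(\rho u)-h_j(\rho\omega_j)=-\tfrac12\lambda\rho\|g_j\|\,\|u-\omega_j\|^2+e_j(\rho u)-e_j(\rho\omega_j).$$
We have $\lambda\|g_j\|\ge1$, and the last difference is at most $3A\varepsilon^H\rho\|u-\omega_j\|+2\varepsilon^{10}$. So the right side is at most $2\varepsilon^{10}$ outside the cap $\|u-\omega_j\|\le\delta$, where $\delta=6A\varepsilon^H$.

Inside the cap, replacing $\|g_j\|$ by $\sqrt2$ costs $\tilde O(\varepsilon\delta^2)$, and dropping $Q_j$ costs $\tilde O(\varepsilon^{1+H}\delta)$. Hence $F_j=h_j(\rho\omega_j)+\Gamma(\omega_j)+\tilde O(\varepsilon^{1+2H})$, where
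$$\Gamma(\omega)=\max_{\|u\|=1,\ \|u-\omega\|\le\delta}\Big\{-\frac{\lambda\rho}{\sqrt2}\|u-\omega\|^2+(U_j-U_\ell)(\rho u)-(U_j-U_\ell)(\rho\omega)\Big\}.$$

For a fixed unit vector $\omega$, rotation invariance shows that $\bar\Gamma=\mathbb E\Gamma(\omega)$ depends neither on $\omega$ nor on $j,\ell$. Each variable in the maximum has standard deviation $O(\varepsilon^{1+H}\delta)$. By Gaussian concentration, w.o.p. $\Gamma(\omega)=\bar\Gamma+\tilde O(\varepsilon^{1+2H})$. Lemma A.1(3) gives $0\le\Gamma(\omega)\le\tilde O(\varepsilon^{2H})$, which bounds $\bar\Gamma$.

Training makes $\omega_j$ depend on $U$. However, $\omega_j$ lies in $(P\cap V)+\operatorname{span}(G_1,\dots,G_k)$, which is independent of $U$ and has dimension at most $n+k$. An $\varepsilon^{10}$-net of its unit sphere has polynomially many points, so w.o.p. the concentration bound holds on the whole net. For any unit vectors $\omega,\omega'$, a rotation $O$ with $\|O-I\|_{\rm op}=\|\omega-\omega'\|$ maps $\omega$ and its cap onto $\omega'$ and its cap. By Lemma A.1(3), $\Gamma$ therefore changes by $O(\varepsilon^{10})$ between $\omega_j$ and the nearest net point. ∎

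### A.3 The part that differs between classes

Write $U_j(v)=\tilde U_j(v)+\beta(v)\zeta_j$, where $\beta(v)=\mathbb E[U_j(v)\zeta_j]/\tau^2$. Then $\zeta$ is independent of $(T,G,\tilde U)$, and $|\beta(v)|=O(\varepsilon^{1+H})$ by Cauchy–Schwarz. Put
$$\beta_j=\beta(\rho\omega_j),\qquad E_j=e_j(\rho\omega_j)+\beta_j(M_j-\sqrt2\rho).$$
The terms containing $\zeta$ cancel, so $E=(E_j)_{j\neq \ell}$ is a function of $(T,G,\tilde U)$.

**Lemma A.3.** *Each moment of $Y=E/(\sqrt2\varepsilon^{1+H})$ is bounded in $d$, and $Y=\tilde O(1)$ w.o.p. Given $(T,G)$, the vector $Y$ is Gaussian. On the event (2), its mean is $\chi(T)+o(1)$ for a fixed function $\chi$, and its covariance tends to a positive definite matrix $S^2I+S_0\mathbf 1\mathbf 1^\top$ with $S>0$. If $H<1$, then $\chi=0$ and*
$$S^2=\frac32\cdot\frac{1+2H}{1+H}\,B\,(\rho^2/2)^{1+H}.$$

*Proof.* Condition on $(T,G,\zeta)$, which fixes each $\omega_j$. The field $U_j$ remains Gaussian, with variance $O(\varepsilon^{2+2H})$. Its mean is a linear function of $(T,\zeta)$ with coefficients $O(\varepsilon^{1+H})$, by Cauchy–Schwarz. Together with the bounds on $Q_j$ and $\beta$, this proves the claims on the size of $Y$. The conditional law of $E$ does not depend on $\zeta$, so we may compute it at $\zeta=0$.

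Let $\|v\|=\|v'\|=\rho$ and $\langle v,v'\rangle=q\rho^2$. Put $t=1-\sqrt{1-\varepsilon^2\rho^2}$, so that $\varepsilon^2\rho^2=2t-t^2$. Before conditioning,
$$\begin{aligned}\mathbb E[U_j(v)U_j(v')]&=\xi\big(1-\varepsilon^2\rho^2(1-q)\big)-2\xi(1-t)+\xi(1)-\lambda^2\varepsilon^2\rho^2q\\&=t^2+\psi\big(\varepsilon^2\rho^2(1-q)\big)-2\psi(t)+(1-\lambda^2)\varepsilon^2\rho^2q\\&=t^2+\frac{B\,t^{1+H}}{1+H}\Big[(2-2q)^{1+H}-2+4(1+H)q+o(1)\Big].\end{aligned}$$
The bracket tends to $2(1+2H)$ at $q=1$, and to $1+2H$ at $q=1/2$.

Suppose also that $\|\Pi_Pv\|=\tilde O(\varepsilon)$, as holds for $v=\rho\omega_j$. The variable $U_j(v)$ is uncorrelated with $G$, and for $0\le\mu\le n$,
$$\begin{aligned}\mathbb E[U_j(v)X_j(x_\mu)]&=\xi\big((1-t)t_\mu+\varepsilon^2\langle v,x_\mu\rangle\big)-\xi(t_\mu)-\lambda\xi'(t_\mu)\varepsilon^2\langle v,x_\mu\rangle\\&=-\tfrac12\varepsilon^2\rho^2t_\mu\xi'(t_\mu)+\tilde O(\varepsilon^{2+2H}).\end{aligned}$$
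In the same way, $Q_j(v)=-\frac12\varepsilon^2\rho^2\sum_\mu(\gamma_{j\mu}-\gamma_{\ell\mu})t_\mu\theta'(t_\mu)+\tilde O(\varepsilon^{2+2H})$. The leading terms do not depend on $v$. So the conditional mean of $E_j$ is $\varepsilon^2$ times a fixed function of $T$, plus $o(\varepsilon^2)$. Moreover, conditioning lowers every covariance above by the same constant times $\varepsilon^4$, up to $o(\varepsilon^4)$.

Let $\kappa(q)$ be the limit of the conditional covariance of $U_j(v)$ and $U_j(v')$, divided by $\varepsilon^{2+2H}$. With $b=\frac{1+2H}{1+H}B(\rho^2/2)^{1+H}$, we have shown that
$$\kappa(1)=2b+b',\qquad\kappa(1/2)=b+b',$$
for a constant $b'$. Both $b'$ and $\chi$ vanish when $H<1$. Since $\kappa(1)>\kappa(1/2)\ge-\kappa(1)$, we have $\kappa(1)>0$.

The random part of $E_j$ is $U_j(\rho\omega_j)-U_\ell(\rho\omega_j)$. So in the limit, $Y_j$ has variance $\kappa(1)$, and distinct coordinates have covariance $\kappa(1/2)/2$. The independent terms $U_j(\rho\omega_j)$ make this matrix positive definite. Finally, $S^2=\kappa(1)-\kappa(1/2)/2$ is positive, and equals $3b/2$ when $H<1$. ∎

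### A.4 Proof of Theorem 4.1

**Reduction to thresholds.** W.o.p. $\lambda\rho\|g_j\|+\bar\Gamma=\sqrt2\rho+\tilde O(\varepsilon^H)$. Substituting (1) and the definition of $E_j$ into Lemma A.2 therefore gives
$$\frac{F_j}{1+\beta_j}=\lambda\rho\|g_j\|+\bar\Gamma+E_j-M_j+\tilde O(\varepsilon^{1+2H}).\tag{3}$$
Let $\rho_*=\lambda\rho+\bar\Gamma/\sqrt2=\rho+\tilde O(\varepsilon^{2H})$. We treat both rules together, using the following notation.

| Rule | $\eta$ | $y_j$ | $Y_j$ |
|---|---|---|---|
| Naive | $\varepsilon$ | $(M_j/\sqrt2-\rho_*)/\eta$ | $\lambda\rho(\lVert g_j\rVert/\sqrt2-1)/\eta$ |
| MALT | $\varepsilon^{1+H}$ | $(s_j-\rho_*)/\eta$ | $E_j/(\sqrt2\eta)$ |

Each rule lists the $a$ smallest $y_j$. Divide (3) by $\sqrt2\eta$ for naive targeting, and by $\|g_j\|\eta$ for MALT. With $\Delta=\varepsilon^{H/2}$, we obtain w.o.p.
$$y_j<Y_j-\Delta\ \Rightarrow\ j\text{ is reachable},\qquad y_j>Y_j+\Delta\ \Rightarrow\ j\text{ is not reachable}.\tag{4}$$
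In both cases $Y$ has bounded moments and is a function of $(T,G,\tilde U)$. Enlarge $A=\tilde O(1)$ so that $A\to\infty$ and $|Y_j|\le A-1$ w.o.p.

**Integrating over the margins.** Let $f_j$ be the density of $M_j/\sqrt2$ given $(T,\zeta_\ell)$. It is Gaussian with variance $\tau^2/2$, hence bounded and Lipschitz with fixed constants. Condition on $(T,G,\tilde U,\zeta_\ell)$ and assume (2). The $y_j$ are then independent. On $[-A,A]$ the density of $y_j$ is $\eta(f_j(\rho)+\tilde O(\varepsilon^H))$, and $\Pr(y_j>A)=\int_\rho^\infty f_j+\tilde O(\varepsilon^H)$.

By Lemma 3.1, failure requires that all $y_j\ge-A$ and that at least $a+1$ of them lie in $[-A,A]$. The probability that $a+2$ of them do so is $\tilde O(\eta^{a+2})$. It remains to consider the disjoint events in which a set $\mathcal J$ of exactly $a+1$ classes has $y_j\in[-A,A]$, and all other $y_j$ exceed $A$. On each such event all margins are positive, so $\ell$ is the label.

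The rule then omits only the class $j\in\mathcal J$ with the largest $y_j$. By (4), it fails when $y_j<Y_j$ and $y_i>Y_i$ for the other $i\in\mathcal J$. This description is exact outside a set of values $y_{\mathcal J}$ of volume $O(\Delta A^a)=o(1)$. The region it describes lies in $[-A,A]^{\mathcal J}$ and has volume
$$\operatorname{Vol}(Y_{\mathcal J})=\sum_{j\in\mathcal J}\int_{-\infty}^{Y_j}\prod_{i\in\mathcal J\setminus\{j\}}(y-Y_i)_+\,dy.$$
The failure probability is therefore
$$\eta^{a+1}\Big(\sum_{\ell,\mathcal J}\mathbb E\big[\pi_{\ell,\mathcal J}\operatorname{Vol}(Y_{\mathcal J})\big]+o(1)\Big),\qquad \pi_{\ell,\mathcal J}=\prod_{j\in\mathcal J}f_j(\rho)\prod_{j\notin\mathcal J\cup\{\ell\}}\int_\rho^\infty f_j.\tag{5}$$
The weights $\pi_{\ell,\mathcal J}$ are bounded positive functions of $(T,\zeta_\ell)$. They are the same for both rules and do not depend on $d$.

**Passing to the limit.** The function $\operatorname{Vol}$ is continuous and homogeneous of degree $a+1$. It is unchanged by a common shift of its arguments, and positive when they are distinct. Since $Y$ has bounded moments, we may replace it in (5) by its limit in law. Let $Z_j$ be independent standard Gaussians, and put
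$$C_*=\mathbb E\operatorname{Vol}(Z_1,\dots,Z_{a+1})\sum_{\ell,\mathcal J}\mathbb E\pi_{\ell,\mathcal J}>0.$$

For naive targeting, write $G^\perp_j=\Pi_{P^\perp}G_j$. Then w.o.p.
$$\|g_j\|^2-2=(\|G_\ell^\perp\|^2-1)+(\|G_j^\perp\|^2-1)-2\langle G_j^\perp,G_\ell^\perp\rangle+\tilde O(\varepsilon^2).$$
By the central limit theorem, these quantities divided by $\varepsilon$ converge jointly to $\sqrt2Z_\ell+\sqrt6Z_j$, independently of $(T,\zeta)$. So $Y_j$ converges to $\rho\sqrt{3/8}\,Z_j$ plus a common shift. This gives $C_a=C_*(3\rho^2/8)^{(a+1)/2}$.

For MALT, Lemma A.3 gives a non-degenerate Gaussian limit given $T$, so $C'_a$ exists and is positive. If $H<1$, the limiting differences $Y_i-Y_j$ have the joint law of $S(Z_i-Z_j)$, and $C_a'=C_*S^{a+1}$. The formula for the ratio follows from
$$\frac{\varepsilon^{2H}S^2}{3\rho^2/8}=\frac{1+2H}{1+H}\cdot2B\Big(\frac{\varepsilon^2\rho^2}{2}\Big)^H\sim\frac{1+2H}{1+H}\,\alpha^2.\qquad∎$$

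### A.5 Proof of Theorem 4.2

We use the MALT variables $\eta,y,Y$. A first-order rule is a function of $(T,G,\zeta)$ and independent randomness. Given this information, $Y$ has the law described in Lemma A.3. Let $Y^\infty$ have the limiting law given $T$, and set
$$\phi_j(y)=\Pr\big(Y_j^\infty>y_j,\ \ Y_i^\infty<y_i\text{ for all }i\in\mathcal J\setminus\{j\}\ \big|\ T\big).$$

Fix $K>0$. Consider the disjoint events, indexed by $\ell$ and $\mathcal J$, in which $y_{\mathcal J}\in[-K,K]^{\mathcal J}$ and all other $y_i$ exceed $A$. The classes outside $\mathcal J$ are then unreachable, apart from a negligible event. The rule omits some $j\in\mathcal J$, and it fails if $j$ is the only reachable class. By (4), the density estimates above and bounded convergence, its failure probability $p$ satisfies
$$\liminf_{d\to\infty}\frac p{\eta^{a+1}}\ge\sum_{\ell,\mathcal J}\mathbb E\Big[\pi_{\ell,\mathcal J}\int_{[-K,K]^{\mathcal J}}\min_{j\in\mathcal J}\phi_j(y)\,dy\Big].$$
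The right side does not depend on the rule. It is positive because $Y^\infty$ is non-degenerate.

If $H<1$, then $Y^\infty$ is exchangeable. When $y_j\ge y_i$, swapping coordinates $i$ and $j$ of $Y^\infty$ maps the event defining $\phi_j$ into the event defining $\phi_i$. So the minimum is attained at the largest $y_j$, which is the class that MALT omits. As $K\to\infty$, the integral increases to $\mathbb E\operatorname{Vol}(Y^\infty_{\mathcal J})$, and the sum increases to $C_a'$. ∎

### A.6 Proofs of Theorem 4.3 and Corollary 4.4

The point $x_0+\rho\omega_j$ normalizes to $x(\rho'\omega_j)$, where $\rho'=\rho/\sqrt{1+\varepsilon^2\rho^2}=\rho-O(\varepsilon^2)$. By (1), (2) and Lemma A.1, w.o.p.
$$h_j(\rho\omega_j)-R_j=\sqrt2\big(\lambda(\rho)\rho-\lambda(\rho')\rho'\big)+\tilde O(\varepsilon^{2+H}).$$
By Lemma A.2, $F_j-R_j$ is therefore a constant common to all classes, up to $\tilde O(\varepsilon^{1+2H})$. Lemma 3.1, applied to the values $-R_j$, shows that failure requires $|F_j|=\tilde O(\varepsilon^{1+2H})$ for $a+1$ classes.

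Given $(T,G,\tilde U,\zeta_\ell)$, the function $h_j(v)$ is $(1+\beta(v))\zeta_j$ plus a fixed function of $v$. So $F_j$ is an increasing function of $\zeta_j$ alone, with slope at least $1/2$. The $F_j$ are thus conditionally independent with bounded densities. This proves Theorem 4.3.

For the corollary, suppose a rule with $c$ candidates fails. If no candidate is reachable, then naive targeting with $c$ targets fails, which has probability $\Theta(\varepsilon^{c+1})$. Otherwise Lemma 3.1 applies within the candidates. The density bounds above then give probability $\tilde O(\varepsilon^{(1+H)(a+1)})$ for MALT and $\tilde O(\varepsilon^{(1+2H)(a+1)})$ for probing. Conversely, MALT with $c$ candidates fails whenever naive targeting with $c$ targets does. It is also a first-order rule, so Theorem 4.2 gives the other lower bound. ∎

## B Proof of Theorem 4.5

Here $\varepsilon=m^{-1/2}$, and w.o.p. refers to $m$. Let $f(v)=\sigma(z^L(x_0+v))-\sigma(z^L(x_0))$. For $u\sim\mathcal N(0,2I_m)$, put
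$$g=\varepsilon J^\top u,\qquad v_0=\frac{\rho g}{\|g\|},\qquad D(u)=\max_{\|v\|\le\rho}\varepsilon\langle u,f(v)\rangle-\rho\|g\|,$$
and let $v_*$ be a maximizer. For a fixed index $\ell$ we have $F_j=-M_j+\rho\|g_j\|+D(u_j-u_\ell)$. The function $D$ is $O(\varepsilon)$-Lipschitz, and almost everywhere
$$D(u)=\varepsilon\langle u,f(v_*)-Jv_0\rangle,\qquad\nabla D(u)=\varepsilon\big(f(v_*)-Jv_0\big).\tag{6}$$
We first show that $\|f(v_*)-Jv_0\|=\tilde O(\sqrt\varepsilon)$.

**The gradient step.** Let $J_l$ be the Jacobian of $z^l$ at $x_0$. Let $B_l$ be the Jacobian of $\sigma(z^L)$ with respect to $\sigma(z^l)$ at the same point. Both are deterministic and have bounded operator norm. Put $\bar g=\sqrt2\varepsilon\|J\|_F$, which is $\Theta(1)$. The coordinates of $J_lg$ and $B_l^\top u$ are centered Gaussians with standard deviations $O(\varepsilon)$ and $O(1)$. So for some $1\le A=O(\log^2m)$, with probability at least $1-e^{-\log^3m}$,
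$$\big|\|g\|-\bar g\big|\le A\varepsilon,\qquad\|J_lv_0\|_\infty\le A\varepsilon,\qquad\|B_l^\top u\|_\infty\le A\qquad\text{for all }l.$$

We work on this event, and write $z^l$ for $z^l(x_0)$. By condition 3, the vector $\sigma(z^l+J_lv_0)-\sigma(z^l)-\sigma'(z^l)\odot J_lv_0$ has at most $KmA\varepsilon$ non-zero coordinates. Each has size at most $A\varepsilon$, so the vector has norm $\tilde O(\sqrt\varepsilon)$. Since the layers are Lipschitz, induction on $l$ gives
$$\|z^l(x_0+v_0)-z^l-J_lv_0\|=\tilde O(\sqrt\varepsilon),\qquad\|f(v_0)-Jv_0\|=\tilde O(\sqrt\varepsilon).\tag{7}$$

**The maximizer is close to the gradient step.** Let $\delta=\|v_*-v_0\|$. For $v$ on the segment from $v_0$ to $v_*$, (7) gives
$$z^l(x_0+v)=z^l+J_lv_0+w,\qquad\|w\|\le\bar\delta:=C\delta+\tilde O(\sqrt\varepsilon).$$
Put $t=A\varepsilon+(\bar\delta\varepsilon)^{2/3}$. A neuron whose state differs between $x_0$ and $x_0+v$ has $|z_i^l|\le2t$ or $|w_i|\ge t$. Each layer therefore has at most $2Kmt+\bar\delta^2/t^2=O(mt)$ such neurons.

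Let $\tilde g(v)$ be the gradient of $\varepsilon\langle u,f\rangle$ computed with the activation pattern at $x_0+v$. It gives the derivative along the segment almost everywhere. To pass from $g$ to $\tilde g(v)$, replace the patterns one layer at a time, starting with the first. The change caused by layer $l$ is a matrix of bounded norm applied to the restriction of $\varepsilon B_l^\top u$ to the switched neurons. Hence $\|\tilde g(v)-g\|=O(\varepsilon A\sqrt{mt})=\tilde O(\sqrt t)$.

Since $\|v_*\|\le\rho$, we have $\langle g,v_*-v_0\rangle\le-\|g\|\delta^2/(2\rho)$. Integrating along the segment gives
$$0\le\varepsilon\langle u,f(v_*)-f(v_0)\rangle\le-\frac{\|g\|\delta^2}{2\rho}+\tilde O(\sqrt t)\,\delta.$$
So $\delta^2=\tilde O(t)$, and $\bar\delta^2=\tilde O(\varepsilon+(\bar\delta\varepsilon)^{2/3})$. This forces $\bar\delta=\tilde O(\sqrt\varepsilon)$. With (7), we obtain $\|f(v_*)-Jv_0\|=\tilde O(\sqrt\varepsilon)$.

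**Upper bounds.** By (6), on our event $|D|=\tilde O(\sqrt\varepsilon)$ and $\|\nabla D\|=\tilde O(\varepsilon^{3/2})$. Off the event, $\|\nabla D\|=O(\varepsilon)$. For $p=\log^2m$, the $L^p$ norm of $\|\nabla D\|$ is thus $\tilde O(\varepsilon^{3/2})$. The inequalities of Pisier and Markov give $D=\bar D+\tilde O(\varepsilon^{3/2})$ w.o.p., where $\bar D=\mathbb ED$. In particular $\bar D=\tilde O(\sqrt\varepsilon)$, and w.o.p.
$$F_j=\rho\|g_j\|+\bar D-M_j+\tilde O(\varepsilon^{3/2}),\qquad\frac{F_j}{\|g_j\|}=\rho+\frac{\bar D}{\bar g}-s_j+\tilde O(\varepsilon^{3/2}).\tag{8}$$
Lemma 3.1 now applies with deterministic intervals, of width $\tilde O(\varepsilon)$ for the margins and $\tilde O(\varepsilon^{3/2})$ for the scores. Given all $u_i$ and $b_\ell$, the margins are independent Gaussians of variance one. A union bound over $\ell$ and over sets of $a+1$ classes proves both upper bounds.

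**Lower bound for naive targeting.** Fix $\ell$ and a set $\mathcal J$ of $a+1$ other classes. For distinct $i,j\in\mathcal J$, the quadratic polynomial $\|g_i\|^2-\|g_j\|^2$ has second moment at least
$$2\varepsilon^4\|JJ^\top\|_F^2\ge2\varepsilon^4\|J\|_F^4/m\ge2\varepsilon^2/K^2.$$
By the Carbery–Wright inequality and condition 2, there are constants $\kappa,C>0$ for which the following hold with probability at least $1/2$ over the $u_i$:

- The thresholds $\rho\|g_i\|+\bar D$, for $i\in\mathcal J$, lie in $[1/C,C]$ and are at least $4\kappa\varepsilon$ apart.
- $\varepsilon|\langle u_i,\sigma(z^L)\rangle|\le C$ for every class $i$.

Let $j\in\mathcal J$ have the largest threshold, and call that threshold $M_*$. With probability $\Omega(\varepsilon^{a+1})$ over the output biases,
$$M_j\in M_*-(\kappa\varepsilon,2\kappa\varepsilon),\qquad M_i\in M_*-(2\kappa\varepsilon,3\kappa\varepsilon)\quad\text{for }i\in\mathcal J\setminus\{j\},$$
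and every other margin exceeds $M_*$. Then $\ell$ is the label, and naive targeting lists $\mathcal J\setminus\{j\}$. By (8), outside a negligible event, $j$ is reachable and no listed class is. ∎

## C Additional Lemmas

We use four standard inequalities. Here $C$ is an absolute constant, and all processes are continuous on a compact index set.

**Sudakov–Fernique** (Adler and Taylor, 2007). If centered Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$.

**Gaussian concentration** (Pisier, 1986; Adler and Taylor, 2007). If $f$ is an $s$-Lipschitz function of a standard Gaussian vector, then $\Pr(|f-\mathbb Ef|>t)\le2e^{-t^2/(2s^2)}$. By approximation with finite index sets, the same bound holds for the supremum of a Gaussian process with any mean function and with variances at most $s^2$.

**Pisier's inequality** (Pisier, 1986). For a Lipschitz function $f$ of a standard Gaussian vector and $p\ge1$,
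$$(\mathbb E|f-\mathbb Ef|^p)^{1/p}\le C\sqrt p\,(\mathbb E\|\nabla f\|^p)^{1/p}.$$

**Carbery–Wright** (2001). A non-zero polynomial $q$ of degree at most two in a standard Gaussian vector satisfies $\Pr\big(|q|\le t\,(\mathbb Eq^2)^{1/2}\big)\le C\sqrt t$ for all $t>0$.
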